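# The Limits of Downside Protection in Prediction Market Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feil and Nendel recently introduced a control model for market making in a binary prediction market and showed by simulation that inventory penalties greatly reduce downside risk. We ask how thin any quoting strategy can make the left tail of the profit. We multiply the order intensities by $n$ and assume, as in their specification, that trading dies out sufficiently fast as the price approaches zero or one. For targets $x_n=o(n)$ and inventory limits $Q_n\to\infty$ with $Q_n=o(x_n)$, the smallest attainable probability of earning at most $x_n$ is
$$\exp\big(-(1+o(1))\sqrt n\,I(x_n/\sqrt n)\big)$$
for an explicit function $I$. A lower bound with an exponent of the same order holds without an inventory limit. Hence the certainty equivalent under exponential utility is $O(\sqrt n)$, although expected profits of order $n$ are available. The optimal exponent is attained by a cost-function automated market maker with state-dependent fees. Its loss is surely capped, and its expected profit is optimal to first order under the same inventory limit. For targets proportional to $\sqrt n$ and limits $Q_n=o(\sqrt n)$, the inventory-penalty strategies have a strictly smaller exponent, however their risk aversion parameters are chosen.

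## 1. Introduction

This article asks how much downside protection is available to a market maker in a prediction market. Such a market maker can end up with a poor result in two ways. The price or the outcome may move against her inventory, or the event may become nearly certain so early that trading stops before she has earned much. We call the second possibility *volume risk*. Our aim is to show that, in a liquid market, it limits every quoting strategy, and to compute that limit.

### 1.1. Market Making in Prediction Markets

*1.1.1. Inventory Penalties.* Feil and Nendel (2026) adapt the framework of Avellaneda and Stoikov (2008) to a contract paying zero or one. Their market maker maximizes expected profit minus a running and a terminal inventory penalty. They solve the Hamilton–Jacobi–Bellman equation and compare the resulting strategy with a myopic one. In their simulation, the 5% value at risk falls from $32.41$ to $4.20$, while mean profit falls only from $12.47$ to $12.39$. They do not study the best attainable tail.

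In classical models, order flow depends on the distance of a quote from the price, but not on the price level. Quadratic penalties and exponential utility then lead to the same family of equations (Guéant, 2017), and Feys (2026) derives the former as a second-order expansion of the latter. In the specification of Feil and Nendel, however, activity is proportional to $\sqrt{p(1-p)}$, where $p$ is the price. Future spread income is therefore exposed to the price even at zero inventory, and an inventory penalty does not measure this exposure.

*1.1.2. Automated Market Makers.* Cost-function market makers have bounded worst-case loss (Hanson, 2003; Chen and Pennock, 2007; Abernethy et al., 2013). Othman and Sandholm (2012) and Della Penna and Reid (2011) add charges that generate profit while keeping the loss bounded. More recently, Chen et al. (2026) study fees that recover the seed capital from an opening cohort of traders. We use a mechanism of this known type. What is new is its optimality among all quoting strategies.

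### 1.2. Downside Risk and Large Deviations

Large deviation criteria for long-term investment were studied by Pham (2003). Hata et al. (2010) and Nagai (2012) identify the optimal decay rate of a shortfall probability as the Legendre transform of an ergodic risk-sensitive value. Our problem has a similar duality, but the horizon is fixed, the controls act on jump intensities, and the decisive event is a fast escape of the price.

The cost of this escape is a distance of the kind introduced by Agmon (1982); see Carmona and Simon (1981) for a probabilistic treatment. Without control, left tails of the form $e^{-c/x}$ are familiar from exponential functionals of Brownian motion (Dufresne, 1990). We are not aware of earlier optimal tail estimates for prediction market making.

### 1.3. Main Contributions

We scale the intensities by $n$, so that attainable expected profits are of order $n$. Throughout, the latent volatility is bounded away from zero, orders at the worst possible price never arrive, and activity decays near the boundary, as specified in Assumption 3.1.

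Theorem 3.2 bounds from below the probability of earning at most $x_n=o(n)$, uniformly over all strategies. The exponent is of order $n/(\sqrt n+x_n)$ for every inventory limit. Theorem 3.3 shows that the constant is sharp when $Q_n\to\infty$ and $Q_n=o(x_n)$. In this range, one strategy combines the optimal exponent, a sure bound on the loss, and first-order optimal expected profit. Corollary 3.4 deduces the optimal certainty equivalent and extreme quantiles for slowly growing limits.

Theorem 3.5 shows that inventory penalties miss the optimal exponent when $x_n$ is proportional to $\sqrt n$ and $Q_n=o(\sqrt n)$. Proposition 3.6 shows that the condition $Q_n=o(x_n)$ cannot in general be dropped from the sharp formula, since larger positions can hedge part of the volume risk.

Section 2 sets up the problem and Section 3 states the results. Section 4 applies them to the specification of Feil and Nendel, and Section 5 concludes. The proofs are in the appendices.

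## 2. Market Model and Control Problem

### 2.1. The Model

We recall the model of Feil and Nendel (2026), measuring cash and inventory in units of the trade size. Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions, with an $\mathbb F$-Brownian motion $W$. The price is $p_t=f(L_t)\in(0,1)$, where
$$dL_t=\mu(t,L_t)\,dt+\sigma(t,L_t)\,dW_t,\qquad L_0=\ell_0\in\mathbb R,\qquad \mu=-\tfrac12\sigma^2f''/f'.$$
Thus $dp_t=\varsigma(t,p_t)\,dW_t$ with $\varsigma(t,f(\ell))=f'(\ell)\sigma(t,\ell)$. The contract pays $Y\in\{0,1\}$, where $\mathbb P(Y=1\mid\mathcal F_T)=p_T$.

A strategy is a predictable pair $\pi=(\pi^b,\pi^a)$ of quotes in $[0,1]$, and $\mathcal A$ denotes the set of strategies. The execution counts $N^b,N^a$ are obtained by thinning two independent Poisson random measures and have intensities
$$\lambda^b_t=n\Lambda^b(t,p_t,\pi^b_t)\mathbf 1_{\{q_{t-}<Q_n\}},\qquad \lambda^a_t=n\Lambda^a(t,p_t,\pi^a_t)\mathbf 1_{\{q_{t-}>-Q_n\}}.$$
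Here $q=N^b-N^a$ is the inventory and $Q_n\in\{1,2,\dots,\infty\}$ is its limit. We set $\pi^b_t=0$ when $q_{t-}=Q_n$, and $\pi^a_t=1$ when $q_{t-}=-Q_n$. Cash satisfies $X_0=0$ and $dX_t=\pi^a_t\,dN^a_t-\pi^b_t\,dN^b_t$. The final profit is
$$\Pi=X_T+q_TY.$$

The margins of a quote relative to a reference price $r$ are $G^b(r,\pi)=r-\pi$ and $G^a(r,\pi)=\pi-r$. Let $(r_t)$ be $[0,1]$-valued, predictable, and constant on each interval $(t_{j-1},t_j]$ of a partition $0=t_0<\dots<t_m=T$. Summation by parts gives
$$\Pi=\sum_{\circ\in\{b,a\}}\int_0^TG^\circ(r_t,\pi^\circ_t)\,dN^\circ_t+\sum_{j=1}^{m-1}q_{t_j}(r_{t_{j+1}}-r_{t_j})+q_T(Y-r_T).\tag{1}$$
The last two terms add up to at most $mQ_n$.

### 2.2. The Optimization Problem

Given targets $x_n\ge0$, we study $\inf_{\pi\in\mathcal A}\mathbb P(\Pi\le x_n)$ as $n\to\infty$.

For comparison, Feil and Nendel take $Q_n<\infty$ and maximize
$$\mathbb E\Big[\Pi+\Phi(p_T,q_T)-\gamma\int_0^Tq_t^2\varsigma(t,p_t)^2dt\Big].\tag{2}$$
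Their main example is $\Phi(p,q)=-\gamma_Tq^2p(1-p)$. Put $H^\circ(z)=n\max_\pi\Lambda^\circ(t,p,\pi)(G^\circ(p,\pi)-z)$. Suppressing $(t,p)$, their equation is
$$\partial_tV+\tfrac12\varsigma^2\partial^2_{pp}V-\gamma q^2\varsigma^2+\mathbf 1_{\{q<Q_n\}}H^b\big(V(q)-V(q+1)\big)+\mathbf 1_{\{q>-Q_n\}}H^a\big(V(q)-V(q-1)\big)=0,\tag{3}$$
with $V(T,\cdot)=\Phi$. If (3) has a bounded classical solution, the maximizers in $H^b,H^a$ are optimal for (2), by their Theorem 3.3. We call the resulting strategy a *penalty strategy* if $\gamma\ge0$ and $\Phi$ is bounded, continuous, and concave in $q$.

### 2.3. The Rate Function

Let $\psi_\rho(\delta)=(1-e^{-\rho\delta})/\rho$ for $\rho>0$, and $\psi_0(\delta)=\delta$. For $r\in[0,1]$, define
$$k^\circ(\rho,t,p,r)=\max_{\pi\in[0,1]}\Lambda^\circ(t,p,\pi)\,\psi_\rho\big(G^\circ(r,\pi)\big).\tag{4}$$
These are Hamiltonians of exponential utility type, cf. Guéant (2017). The maximizer $\hat\pi^\circ(\rho,t,p,r)$ is unique by Lemma A.1. Set
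$$k=k^b+k^a,\qquad K(\rho,t,p)=\min_{r\in[0,1]}k(\rho,t,p,r).$$
With $\mathcal I_0=(0,p_0)$ and $\mathcal I_1=(p_0,1)$, the rate function is
$$I(x)=\min_{y\in\{0,1\}}\ \sup_{\rho\ge0}\bigg[\int_{\mathcal I_y}\frac{\sqrt{2\rho K(\rho,0,p)}}{\varsigma(0,p)}\,dp-\rho x\bigg],\qquad x\ge0.\tag{5}$$
For fixed $r\in[0,1]$, define $I_r\ge I$ in the same way with $k(\rho,0,p,r)$ in place of $K(\rho,0,p)$.

## 3. Main Results

The following assumption is in force throughout.

**Assumption 3.1.**

- **(A1)** The map $f\colon\mathbb R\to(0,1)$ is a $C^2$ bijection with $f'>0$, and $f''/f'$ is bounded and Lipschitz.
- **(A2)** The volatility $\sigma$ is continuous, bounded, and Lipschitz in $\ell$ uniformly in $t$. Moreover, $\underline\sigma:=\inf\sigma>0$.
- **(A3)** The functions $\Lambda^b,\Lambda^a\ge0$ are continuous and bounded by $\bar\Lambda$. For $\pi\in(0,1)$, they are $C^2$ in $\pi$, with $\partial_\pi\Lambda^b>0>\partial_\pi\Lambda^a$ and $\Lambda^\circ\partial^2_{\pi\pi}\Lambda^\circ<2(\partial_\pi\Lambda^\circ)^2$. Moreover, $\Lambda^b(t,p,0)=\Lambda^a(t,p,1)=0$.
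- **(A4)** There is a continuous nonincreasing $\mathsf a\colon[0,\infty)\to(0,\infty)$ with $\int_0^\infty\sqrt{\mathsf a}<\infty$ and $\Lambda^\circ(t,f(\ell),\pi)\le\mathsf a(|\ell|)$ for all arguments.

Conditions (A1)–(A3) follow from Assumptions 3.1 and 3.4 of Feil and Nendel, together with the boundary values they recommend. Condition (A4) is additional. It holds in their specification; see Section 4.

In Appendix A we show that $I$ is positive, finite and continuous, and that
$$I(0)=\min_y\int_{\mathcal I_y}\frac{\sqrt{2\min_r(\Lambda^b+\Lambda^a)(0,p,r)}}{\varsigma(0,p)}\,dp,\tag{6}$$
$$\lim_{x\to\infty}xI(x)=\frac{\mathsf d^2}2,\qquad\text{where}\quad \mathsf d=\min_y\int_{\mathcal I_y}\frac{\sqrt{K(0,0,p)}}{\varsigma(0,p)}\,dp.\tag{7}$$
The analogous statements hold for $I_r$. All exponents in the next theorem are therefore of order $n/(\sqrt n+x_n)$.

### 3.1. The Lower Bound

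**Theorem 3.2 (Lower Bound).** *Let $0\le x_n=o(n)$.*

*(i) If $Q_n=o(x_n)$, then*
$$\inf_{\pi\in\mathcal A}\mathbb P(\Pi\le x_n)\ge\exp\big(-(1+o(1))\sqrt n\,I(x_n/\sqrt n)\big).$$

*(ii) For arbitrary limits, including $Q_n=\infty$, the same inequality holds with $I_r$ in place of $I$, for every $r\in[0,1]$.*

In particular, every strategy fails to make a positive profit with probability at least $e^{-C\sqrt n}$.

The proof is in Appendix B. It changes the measure so that the price runs to the boundary while some profitable orders fail to arrive. The difficulty is that the market maker observes this and adapts her quotes. Lemma A.2 gives a rule for suppressing orders that bounds her income and the entropy cost separately, whatever she quotes. It rests on the curvature condition in (A3), which says that $1/\Lambda^\circ$ is strictly convex.

*Remark.* Without (A4) the conclusion can fail. Suppose that $\Lambda^b(\cdot,\cdot,\frac14)$ and $\Lambda^a(\cdot,\cdot,\frac34)$ are bounded away from zero. Buying at $\frac14$ and selling at $\frac34$ in alternation then gives $\mathbb P(\Pi\le cn)\le e^{-cn}$ for some $c>0$ and large $n$, by a Poisson tail bound.

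### 3.2. An Optimal Automated Market Maker

For $Q=Q_n<\infty$, value the inventory by the quadratic function $U(q)=q/2-q^2/(4Q)$. Its marginal prices are
$$r^b(q)=U(q+1)-U(q)\quad(q<Q),\qquad r^a(q)=U(q)-U(q-1)\quad(q>-Q).$$
We also set $r^b(Q)=0$ and $r^a(-Q)=1$. These prices lie in $[0,1]$, do not depend on $p_t$, and satisfy $|r^a(q)-r^b(q)|\le1/(2Q)$. A *cost-function strategy* quotes
$$\pi^\circ_t=\hat\pi^\circ\big(\rho_t,t,p_t,r^\circ(q_{t-})\big)$$
for some predictable $\rho_t\ge0$. It is an automated market maker that charges a nonnegative fee on each trade, and larger values of $\rho_t$ give smaller fees.

**Theorem 3.3 (Attainment).** *Let $x_n=o(n)$, $Q_n\to\infty$, and $Q_n=o(x_n)$. There are cost-function strategies such that*

*(i) $\mathbb P(\Pi\le x_n)\le\exp\big(-(1+o(1))\sqrt n\,I(x_n/\sqrt n)\big)$;*

*(ii) $\Pi\ge-Q_n/4$ almost surely;*

*(iii) $\mathbb E\Pi=(\mathsf m+o(1))n$, where $\mathsf m=\mathbb E\int_0^TK(0,t,p_t)\,dt>0$.*

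*Under the same inventory limits, $\sup_{\pi\in\mathcal A}\mathbb E\Pi=(\mathsf m+o(1))n$.*

The limit $Q_n$, and with it the worst-case loss, may grow arbitrarily slowly.

**Corollary 3.4.** *Let $Q_n\to\infty$ and $Q_n=o(\sqrt n)$.*

*(i) For every fixed $\rho>0$,*
$$\sup_{\pi\in\mathcal A}\Big(-\frac1\rho\log\mathbb Ee^{-\rho\Pi}\Big)\sim\sqrt{\frac{2n}\rho}\ \min_y\int_{\mathcal I_y}\frac{\sqrt{K(\rho,0,p)}}{\varsigma(0,p)}\,dp.$$

*(ii) If $\alpha_n\to0$ and $\log(1/\alpha_n)=o(\sqrt n)$, then the supremum over $\mathcal A$ of the $\alpha_n$-quantile of $\Pi$ is asymptotic to $n\mathsf d^2/(2\log(1/\alpha_n))$.*

Both results are proved in Appendix C. For arbitrary limits, the left side of (i) is still $O(\sqrt n)$, by Theorem 3.2(ii) and $\mathbb Ee^{-\rho\Pi}\ge\mathbb P(\Pi\le0)$.

By contrast, fixed quadratic penalties in (2) are $O(Q_n^2)$. In the setting of the corollary, the optimal value of (2) is therefore $(\mathsf m+o(1))n$. The two standard market making criteria thus have values of different orders.

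### 3.3. Suboptimality of Inventory Penalties

**Theorem 3.5.** *For every $x>0$ there is $\kappa>0$ with the following property. If $Q_n=o(\sqrt n)$, then every sequence of penalty strategies satisfies*
$$\mathbb P(\Pi\le x\sqrt n)\ge\exp\big(-(I(x)-\kappa+o(1))\sqrt n\big).$$
*The parameters $\gamma$ and $\Phi$ may depend on $n$. The constant $\kappa$ depends neither on them nor on $(Q_n)$.*

The proof is in Appendix D. Protection against volume risk requires tighter quotes on both sides, so that income arrives sooner. Relative to any reference price, a penalty strategy tightens at most one side.

### 3.4. Hedging with Large Positions

By the envelope theorem, $\partial_rk(0,0,p,r)=\Lambda^b(0,p,\hat\pi^b)-\Lambda^a(0,p,\hat\pi^a)$. For $\rho=0$, interior maximizers are strictly increasing in $r$ (Feil and Nendel, 2026, Proposition 3.2). Hence $k(0,0,p,\cdot)$ is strictly convex. Its unique minimizer $r^*(p)$ is continuous in $p$ and balances purchases and sales.

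**Proposition 3.6.** *Suppose that $r^*$ is nonconstant on each of $\mathcal I_0$ and $\mathcal I_1$. Let $x_n=o(n)$, $x_n/\sqrt n\to\infty$, and $Q_n\ge c_0x_n$ for some $c_0>0$. Then there is $\kappa>0$ such that, for large $n$,*
$$\inf_{\pi\in\mathcal A}\mathbb P(\Pi\le x_n)\le\exp\big(-(1+\kappa)\sqrt n\,I(x_n/\sqrt n)\big).$$

The proof is in Appendix E. By Theorem 3.2(ii), such hedging cannot change the order of the exponent.

## 4. Application to the Specification of Feil and Nendel

In their numerical study, $f$ is logistic and $\sigma(t,\ell)=\sigma_0+\sigma_1(t/T)^\eta+\sigma_2/(1+\ell^2)$. The intensities have the form $\Lambda^\circ=A(t)\sqrt{p(1-p)}\,B^\circ$, where
$$B^b=\Big(\frac{2\pi}{\pi+p}\Big)^\nu e^{-\varkappa(t)(p-\pi)},\qquad B^a=\Big(\frac{2(1-\pi)}{2-\pi-p}\Big)^\nu e^{-\varkappa(t)(\pi-p)}.$$
Here $A$ and $\varkappa$ are positive and continuous, and all constants are positive.

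The functions $B^\circ$ are bounded, strictly monotone and log-concave in $\pi$, and (A3) follows. Since $\sqrt{f(\ell)(1-f(\ell))}\le e^{-|\ell|/2}$, condition (A4) holds with $\mathsf a(\ell)=Ce^{-\ell/2}$.

Both $B^\circ$ equal one at $\pi=p$, so $1\le\min_r(B^b+B^a)\le2$. For $p_0\le\frac12$, symmetry and (6) give
$$\frac{\sqrt{2A(0)}}{\sigma_0+\sigma_2}\int_0^{p_0}\frac{dp}{(p(1-p))^{3/4}}\le I(0)\le\frac{2\sqrt{A(0)}}{\sigma_0}\int_0^{p_0}\frac{dp}{(p(1-p))^{3/4}}.$$
Thus $I(0)$ is of order $p_0^{1/4}$ for a long shot. Inventory risk fades near the boundary, but so does the attainable protection against volume risk.

Proposition 3.6 also applies. The implicit function theorem shows that $r^*$ is real analytic, and $r^*(\frac12)=\frac12$ by symmetry. Take $\rho=0$, $r=\frac12$ and $p<\frac12$. Comparison with the bid $p$ gives $B^b(\hat\pi^b)\ge1-2p$, whereas $B^a(\hat\pi^a)\le e^{-\varkappa(0)(1/2-p)}$. Hence $r^*(p)\ne\frac12$ for small $p$, so $r^*$ is nonconstant on every interval.

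## 5. Conclusion

When trading dies out near the boundary as in (A4), no strategy reduces the probability of earning at most $x_n=o(n)$ below $\exp(-Cn/(\sqrt n+x_n))$. For growing inventory limits that are small relative to the target, we found the exact exponent and an automated market maker attaining it.

We have not determined the exact exponent for a fixed limit, or for limits at least comparable to the target. The results are asymptotic and make no claim about the 5% level at the parameter values of Feil and Nendel. Like their model, they exclude adverse selection.

## Appendix A. Auxiliary Results

Fix $(t,p,r)$ and a side $\circ$. We parametrize quotes by their margin $\delta=G^\circ(r,\pi)$ and write $\lambda(\delta)=\Lambda^\circ(t,p,\pi)$. The largest margin is $\bar\delta=r$ for the bid and $\bar\delta=1-r$ for the ask. We have $\lambda(\bar\delta)=0$, and $\lambda>0$ at all other quotes. By (A3), $\phi=1/\lambda$ satisfies $\phi'>0$ and $\phi''>0$ on $(0,\bar\delta)$.

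**Lemma A.1.** *The maximizer in (4) is unique and continuous in $(\rho,t,p,r)$, and its margin $\delta_\rho$ is nonnegative. If $\bar\delta>0$, then $0<\delta_\rho<\delta_0<\bar\delta$ for $\rho>0$. The functions $k$ and $K$ are positive and continuous, and every minimizer of $k(\rho,t,p,\cdot)$ lies in $(0,1)$.*

*Proof.* If $\bar\delta=0$, the unique maximizer is $\delta=0$. Otherwise every maximizer lies in $(0,\bar\delta)$ and solves
$$\frac{\phi(\delta)}{\phi'(\delta)}=\frac{e^{\rho\delta}-1}\rho,\tag{8}$$
where the right side means $\delta$ if $\rho=0$. The left side has derivative less than one. The right side has derivative at least one and is strictly increasing in $\rho$. This gives uniqueness and $\delta_\rho<\delta_0$. Continuity follows from the maximum theorem. Positivity holds because $\bar\delta>0$ on at least one side.

As $r\downarrow0$, we have $k^b(r)\le r\Lambda^b(t,p,r)=o(r)$. Using the quote $\hat\pi^a(r)$ at reference price zero gives
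$$k^a(0)\ge k^a(r)+e^{-\rho}r\,\Lambda^a(t,p,\hat\pi^a(r)),$$
and the last intensity has a positive limit. Thus $r=0$ is not a minimizer. The case $r=1$ is symmetric. ∎

Let $\chi(u)=u\log u-u+1$, with $\chi(0)=1$. For $0\le\rho<\infty$, define the continuous functions
$$c^\circ(\rho,t,p,r)=\lambda(\delta_\rho)\chi(e^{-\rho\delta_\rho}),\qquad g^\circ(\rho,t,p,r)=\lambda(\delta_\rho)e^{-\rho\delta_\rho}\delta_\rho.$$
They satisfy $c^\circ+\rho g^\circ=\rho k^\circ$. For $\rho=\infty$, set $c^\circ=\Lambda^\circ(t,p,r)$ and $g^\circ=0$. Write $c=c^b+c^a$ and $g=g^b+g^a$.

To an arbitrary quote with margin $\delta$ and intensity $\lambda$, assign the *thinning factor*
$$u=\min\{1,g^\circ/(\lambda\delta)\}\quad\text{if }\lambda\delta>0,\qquad u=1\quad\text{otherwise}.\tag{9}$$

**Lemma A.2.** *For every $\rho\in[0,\infty]$ and every quote,*
$$\lambda u\,\delta^+\le g^\circ\qquad\text{and}\qquad\lambda\chi(u)\le c^\circ.$$
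*If $\rho=0$, then $u=1$. If $0<\rho<\infty$ and $\bar\delta>0$, the second inequality is strict unless $\delta=\delta_\rho$.*

*Proof.* The first inequality is immediate. If $\rho=0$ or $\bar\delta=0$, then $\lambda\delta\le g^\circ$ for all quotes, so $u=1$. If $\rho=\infty$, then $\lambda\chi(u)=\lambda\mathbf 1_{\{\delta>0\}}\le\lambda(0)=c^\circ$.

In the remaining case, $c^\circ,g^\circ>0$. Consider the curve
$$\zeta\mapsto\Big(\frac{g^\circ\chi(\zeta)}{c^\circ\zeta},\ \frac{\chi(\zeta)}{c^\circ}\Big),\qquad 0<\zeta<1.$$
Since $(\chi(\zeta)/\zeta)'=(\zeta-1)/\zeta^2$, its first coordinate increases from $0$ to $\infty$ as $\zeta$ decreases. Its slope at $\zeta=e^{-z}$ is
$$\frac{ze^{-z}}{g^\circ(e^z-1)},$$
which is strictly decreasing in $z>0$. The curve is therefore the graph of a strictly concave function $F$ on $(0,\infty)$.

At $z=\rho\delta_\rho$ the curve passes through $(\delta_\rho,\phi(\delta_\rho))$. Its slope there is $\rho\phi(\delta_\rho)/(e^{\rho\delta_\rho}-1)$, which equals $\phi'(\delta_\rho)$ by (8). As $\phi$ is convex, $F\le\phi$ on $(0,\bar\delta)$, with equality only at $\delta_\rho$.

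If $u=1$, then $\lambda\chi(u)=0<c^\circ$. Otherwise $\delta\in(0,\bar\delta)$, and we let $\zeta$ be the parameter of the point $(\delta,F(\delta))$. Then $\zeta\delta/g^\circ=F(\delta)\le1/\lambda$, so $\zeta\le u$. Since $\chi$ decreases on $[0,1]$,
$$\lambda\chi(u)\le\lambda\chi(\zeta)=c^\circ\lambda F(\delta)\le c^\circ.$$
The last inequality is strict for $\delta\ne\delta_\rho$. ∎

**Concavity.** Minimizing over $u$ shows that $1-e^{-z}\le\chi(u)+zu$ for all $z\in\mathbb R$ and $u\ge0$. Apply this with $z=\rho'\delta$ and the factor (9). For $0\le\rho,\rho'<\infty$, Lemma A.2 gives
$$\rho'k(\rho',t,p,r)\le c(\rho,t,p,r)+\rho'g(\rho,t,p,r),\tag{10}$$
with equality at $\rho'=\rho$. Hence $\rho k$ and $\rho K$ are concave in $\rho$. By (4), they are also strictly increasing, while $k$ and $K$ are nonincreasing. In particular, $\sqrt{\rho K}$ is strictly concave.

**Properties of $I$.** Both $K$ and $\rho K$ are at most $2\mathsf a(|\ell|)$ at $p=f(\ell)$, and $dp/\varsigma(0,p)=d\ell/\sigma(0,\ell)$. The integrals in (5) are thus bounded in $\rho$. They are of exact order $\sqrt\rho$ as $\rho\downarrow0$, so $0<I<\infty$. Each supremum in (5) is convex and lower semicontinuous on $[0,\infty)$, hence continuous.

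As $\rho\to\infty$, $\rho k$ increases to $(\Lambda^b+\Lambda^a)(t,p,r)$, uniformly in $r$ by Dini's theorem. This proves (6). Substituting $\rho=\theta/x^2$ gives
$$xI(x)=\min_y\sup_{\theta\ge0}\bigg[\int_{\mathcal I_y}\frac{\sqrt{2\theta K(\theta/x^2,0,p)}}{\varsigma(0,p)}dp-\theta\bigg],$$
and (7) follows by monotone convergence. The same arguments apply to $I_r$.

**Scaling.** By passing to subsequences, it suffices to prove asymptotic bounds in two regimes.

1. If $x_n/\sqrt n\to\xi\in[0,\infty)$, put $s=\sqrt n$ and $\varepsilon=1$.
2. If $x_n/\sqrt n\to\infty$, put $s=x_n$, $\xi=1$ and $\varepsilon=0$.

In both cases, let $v=n/s$ and $\varepsilon_n=v/s$. Then $s,v\to\infty$, $x_n/s\to\xi$ and $\varepsilon_n\to\varepsilon$. Define
$$R(\theta,\ell)=\theta K(\varepsilon\theta,0,f(\ell)),\qquad D_y(\theta)=\int_{f^{-1}(\mathcal I_y)}\frac{\sqrt{2R(\theta,\ell)}}{\sigma(0,\ell)}\,d\ell,\qquad J_y=\sup_{\theta\ge0}[D_y(\theta)-\theta\xi].$$
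The functions $\sqrt{R(\cdot,\ell)}$ and $D_y$ are strictly increasing and strictly concave. By continuity of $I$ and (7),
$$\sqrt n\,I(x_n/\sqrt n)/v\to J:=\min(J_0,J_1)>0.$$

## Appendix B. Proof of Theorem 3.2

We assume $J=J_1$. If $J=J_0$, the argument is the same with a path running to $-\infty$.

### B.1. A Deterministic Escape Path

**Lemma B.1.** *Let $\eta>0$. There are $\bar\tau>0$, an increasing piecewise linear path $\Gamma$ on $[0,\bar\tau]$ from $\ell_0$ to some $\bar\ell\ge\max(2,\ell_0+1)$, and step functions $\rho(\tau)\in[0,\infty]$ and $r(\tau)\in[0,1]$, such that*
$$\omega:=\int_{\bar\ell}^\infty\sqrt{\mathsf a(\ell/2)}\,d\ell\le\eta,\qquad\int_0^{\bar\tau}\Big[\frac{\Gamma'^2}{2\sigma(0,\Gamma)^2}+c(\rho,0,f(\Gamma),r)\Big]d\tau\le J_1+\eta.\tag{11}$$
*If $\varepsilon=0$, then $\rho\equiv0$. If $\xi=0$, then $\rho\equiv\infty$. If $\xi>0$, then*
$$\int_0^{\bar\tau}g(\rho,0,f(\Gamma),r)\,d\tau+2\omega<\xi.\tag{12}$$

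*Proof.* Divide $[\ell_0,\bar\ell]$ into $m$ cells of length $h$ with left endpoints $\ell_j$. For $\theta>0$, put $\sigma_j=\sigma(0,\ell_j)$ and $R_j=R(\theta,\ell_j)$. The *$\theta$-plan* crosses cell $j$ at speed $\sigma_j\sqrt{2R_j}$, in time $\tau_j=h/(\sigma_j\sqrt{2R_j})$. On that cell it uses $\rho=\varepsilon\theta$ and a minimizer $r_j$ of $k(\varepsilon\theta,0,f(\ell_j),\cdot)$.

Let $c_j,g_j$ be the values of $c,g$ at $(\varepsilon\theta,0,f(\ell_j),r_j)$. Then
$$R(\theta',\ell_j)\le c_j+\theta'g_j\quad\text{for all }\theta'\ge0,\quad\text{with equality at }\theta'=\theta.$$
For $\varepsilon=1$ this follows from (10). For $\varepsilon=0$ it holds because $c_j=0$ and $g_j=K(0,0,f(\ell_j))$.

With coefficients frozen at $\ell_j$, the time integrals in (11) and (12) become the cost $\mathsf C(\theta)=\sum\tau_j(R_j+c_j)$ and the gain $\mathsf G(\theta)=\sum\tau_jg_j$. Let $D^m(\theta)=\sum h\sqrt{2R(\theta,\ell_j)}/\sigma_j$. The preceding display and concavity of the square root give
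$$\mathsf C(\theta)+\theta\mathsf G(\theta)=D^m(\theta),\qquad D^m(\theta')\le D^m(\theta)+\mathsf G(\theta)(\theta'-\theta).\tag{13}$$
Also, $D^m(\theta)\to D_1(\theta)$ when first $m\to\infty$ and then $\bar\ell\to\infty$.

Suppose that $\xi>0$. Let $\theta^*\in(0,\infty)$ be the unique maximizer of $D_1(\theta)-\theta\xi$. Choose $\theta^-<\theta^*<\theta^+$ in $[\theta^*/2,2\theta^*]$, and then $\xi'<\xi$, such that
$$D_1(\theta^+)-\theta^-\xi'<J_1+\eta,\qquad\frac{D_1(\theta^+)-D_1(\theta^*)}{\theta^+-\theta^*}<\xi'<\frac{D_1(\theta^*)-D_1(\theta^-)}{\theta^*-\theta^-}.$$
Fix $\bar\ell$ so large that $\omega\le\eta$, $2\omega<\xi-\xi'$, and these strict inequalities hold with $\lim_mD^m$ in place of $D_1$. For large $m$, (13) gives $\mathsf G(\theta^+)<\xi'<\mathsf G(\theta^-)$.

Split every cell in the same proportion, using the $\theta^-$-plan on one part and the $\theta^+$-plan on the other. Choose the proportion so that the frozen gain is $\xi'$. By (13), the frozen cost is then at most $D^m(\theta^+)-\theta^-\xi'$. The speeds and the total time are bounded independently of $m$. By uniform continuity, the error caused by freezing tends to zero as $m\to\infty$. This proves (11) and (12).

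If $\xi=0$, use the single plan with $\rho=\infty$ and $R_j=\min_rc(\infty,0,f(\ell_j),r)$, choosing $r_j$ to attain this minimum. Its frozen cost is $\sum h\sqrt{2R_j}/\sigma_j$, whose limit is at most $\sup_\theta D_1(\theta)=J_1$. ∎

### B.2. The Change of Measure

*Proof of Theorem 3.2(i).* Fix $\eta$ and the objects of Lemma B.1, with left-continuous step functions. For $\tau>\bar\tau$, keep $r$ constant and continue $\Gamma$ by $\Gamma'=\sqrt{\mathsf a(\Gamma/2)}$. Then $\Gamma(\tau)\to\infty$, $\Gamma(\tau)=o(\tau)$, and
$$\int_{\bar\tau}^\infty\Gamma'^2\,d\tau=\int_{\bar\tau}^\infty\mathsf a(\Gamma/2)\,d\tau=\omega.\tag{14}$$

Fix a strategy. All estimates below are uniform in it. Let $M_t=L_t-\Gamma(vt)$. Call a time $t\le\bar\tau/v$ *regular* if $|M_t|\le v^{-1/4}$, and a time $t>\bar\tau/v$ *regular* if $|M_t|\le\Gamma(vt)/2$. At regular times of the second kind, $\Lambda^\circ\le\mathsf a(\Gamma(vt)/2)$.

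Define predictable factors $u^\circ_t\in[0,1]$ as follows.

- At regular times $t\le\bar\tau/v$, apply (9) to the quote $\pi^\circ_t$, with parameters $(\rho(vt),t,p_t,r(vt))$.
- At later regular times, put $u^\circ_t=1-\varepsilon$.
- At all other times, put $u^\circ_t=1$.

Let $\beta_t=(v\Gamma'(vt)-\mu(t,L_t))/\sigma(t,L_t)$. For each $n$, the processes $\beta$ and $\lambda^\circ$ are bounded. By Girsanov's theorem, the stochastic exponential of
$$\int\beta\,dW+\sum_\circ\int(u^\circ-1)(dN^\circ-\lambda^\circ dt)$$
defines a probability measure $\tilde{\mathbb P}\ll\mathbb P$ on $\mathcal F_T$. Under it, $N^\circ$ has intensity $u^\circ\lambda^\circ$, and $M$ is a martingale with $\langle M\rangle_t\le\|\sigma\|_\infty^2t$. The relative entropy is
$$\mathcal H=\tilde{\mathbb E}\int_0^T\Big[\tfrac12\beta_t^2+\sum_\circ\lambda^\circ_t\chi(u^\circ_t)\Big]dt.$$

*Step 1: Regularity.* Apply Doob's inequality on $[0,\bar\tau/v]$, on $[0,v^{-1/2}]$ and on $[0,T]$, with thresholds $v^{-1/4}$, $1$ and $\Gamma(\sqrt v)/2$, respectively. The $\tilde{\mathbb P}$-probability that some time is not regular is $O(v^{-1/2}+\Gamma(\sqrt v)^{-2})=o(1)$.

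*Step 2: Entropy.* On $[0,\bar\tau/v]$, substitute $\tau=vt$. By bounded convergence, the Brownian contribution is
$$v\Big(\int_0^{\bar\tau}\frac{\Gamma'^2}{2\sigma(0,\Gamma)^2}\,d\tau+o(1)\Big).$$
On the remaining interval it is at most $\underline\sigma^{-2}(v\omega+T\|\mu\|_\infty^2)$, by (14).

If $\varepsilon=0$, the jump contribution vanishes. If $\varepsilon=1$, then $n/v=v$, and Lemma A.2 and (14) bound it by
$$v\Big(\int_0^{\bar\tau}c(\rho,0,f(\Gamma),r)\,d\tau+2\omega+o(1)\Big).$$
Therefore, by (11),
$$\mathcal H\le v\big(J_1+(3+\underline\sigma^{-2})\eta+o(1)\big).\tag{15}$$

*Step 3: Income.* Let
$$S=\sum_\circ\int_0^T\mathbf 1_{\{t\text{ regular}\}}\,G^\circ(r(vt),\pi^\circ_t)^+\,dN^\circ_t.$$
If $\xi=0$, then $S=0$ $\tilde{\mathbb P}$-almost surely, and we put $\xi''=0$.

If $\xi>0$, choose $\xi''$ strictly between the two sides of (12). By Lemma A.2 and (14), the $\tilde{\mathbb P}$-compensator of $S$ is bounded pathwise by
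$$s\Big(\int_0^{\bar\tau}g(\rho,0,f(\Gamma),r)\,d\tau+2\omega+o(1)\Big).$$
The jumps lie in $[0,1]$, so the compensated sum has variance $O(s)$. Chebyshev's inequality gives $\tilde{\mathbb P}(S\le\xi''s)\to1$.

*Step 4: Conclusion.* Let $\Omega_n\in\mathcal F_T$ be the event that all times are regular and $S\le\xi''s$. Then $\tilde{\mathbb P}(\Omega_n)\to1$. The entropy inequality
$$\tilde{\mathbb P}(\Omega_n)\log\frac1{\mathbb P(\Omega_n)}\le\mathcal H+\log2$$
and (15) yield
$$\mathbb P(\Omega_n)\ge\exp\big(-v(J_1+(3+\underline\sigma^{-2})\eta+o(1))\big).\tag{16}$$
On $\Omega_n$, identity (1) gives $\Pi\le\xi''s+C_\eta Q_n$, where $C_\eta$ is the number of steps of $r$. Since $Q_n=o(x_n)$, this is at most $x_n$ for large $n$. Letting $\eta\downarrow0$ proves (i). ∎

*Proof of Theorem 3.2(ii).* Replace $K$ by $k(\cdot,r)$ in the definitions of $R$, $D_y$ and $J_y$, and take $r_j=r$ throughout Lemma B.1. The derivation of (16) is unchanged and does not use the size of $Q_n$.

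On $\Omega_n$ we now have $X_T+rq_T\le S\le x_n$ for large $n$. Since $r\in[0,1]$, at least one of $X_T$ and $X_T+q_T$ is at most $x_n$. Hence
$$\mathbb P(\Pi\le x_n\mid\mathcal F_T)\ge\min(p_T,1-p_T)\quad\text{on }\Omega_n.$$
With $C=\|f''/f'\|_\infty$, we have $f'(\ell)\ge f'(0)e^{-C|\ell|}$, and so $\min(f(\ell),1-f(\ell))\ge f'(0)e^{-C(|\ell|+1)}$. On $\Omega_n$, $|L_T|\le2\Gamma(vT)=o(v)$. The conditional probability is therefore at least $e^{-o(v)}$, and (16) proves the claim. ∎

## Appendix C. Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Put $t_n=((\sqrt n+x_n)/n)^{1/2}$. Then $t_n\to0$, and $vt_n\to\infty$ in both regimes. Let $\mathcal C_n$ be the class of cost-function strategies with $\rho_t=0$ for $t>t_n$. We prove (ii) and (iii) uniformly on $\mathcal C_n$, and then find members satisfying (i).

*Step 1: Worst-case loss.* The process $Z=X+U(q)$ starts at zero and changes only at trades. It jumps by the margin $G^\circ(r^\circ(q_{t-}),\pi^\circ_t)\ge0$, so it is nondecreasing. Since $qY-U(q)\ge-|q|/2+q^2/(4Q_n)\ge-Q_n/4$,
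$$\Pi\ge Z_T-Q_n/4\ge-Q_n/4.\tag{17}$$

*Step 2: Expected profit.* The functions $k^\circ(0,t,p,\cdot)$ are $\bar\Lambda$-Lipschitz, and the term belonging to a withdrawn quote is zero. By (17),
$$\mathbb E\Pi\ge n\,\mathbb E\int_{t_n}^T\Big(K(0,t,p_t)-\frac{\bar\Lambda}{2Q_n}\Big)dt-\frac{Q_n}4=(\mathsf m+o(1))n.$$
For the upper bound, take any strategy and divide $[0,T]$ into $m$ equal intervals. On each interval, let $r_t$ be the smallest minimizer of $k(0,t',p_{t'},\cdot)$, where $t'$ is the left endpoint. By (1),
$$\mathbb E\Pi\le n\,\mathbb E\int_0^Tk(0,t,p_t,r_t)\,dt+mQ_n.$$
Divide by $n$, let $n\to\infty$, and then let $m\to\infty$. By continuity and dominated convergence, the right side tends to $\mathsf m$.

*Step 3: A subsolution.* Fix $\theta_0,\theta_1,\eta>0$. Choose $\ell_-<\ell_0<\ell_+$ and $C^2$ functions $d_0,d_1$ on $[\ell_-,\ell_+]$ such that
$$d_0(\ell_-)=d_1(\ell_+)=0,\qquad\sigma(0,\ell)|d_y'(\ell)|<\sqrt{2R(\theta_y,\ell)},\qquad d_y(\ell_0)\ge D_y(\theta_y)-\eta.$$
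This is possible by smoothly approximating the integrands of $D_y$ from below. Following the smoothing device of Dupuis and Wang (2007), set
$$w_y(\ell,z)=d_y(\ell)+\theta_y(z-\xi),\qquad w=-\eta\log\big(e^{-w_0/\eta}+e^{-w_1/\eta}\big).$$
Then $\min_yw_y-\eta\le w\le\min_yw_y$. The first and second derivatives of $w$ are bounded, and $\nabla w$ is a convex combination of $\nabla w_0$ and $\nabla w_1$.

The function $\sqrt{R(\cdot,\ell)}$ is concave, and both $\ell$ and the convex weight range over compact sets. Hence there is $\kappa_0>0$ such that
$$\tfrac12\sigma(0,\ell)^2(\partial_\ell w)^2\le R(\partial_zw,\ell)-3\kappa_0\quad\text{on }[\ell_-,\ell_+]\times\mathbb R.\tag{18}$$

*Step 4: A supermartingale.* Let $\tau$ be the minimum of $t_n$ and the exit time of $L$ from $(\ell_-,\ell_+)$. Use
$$\rho_t=\varepsilon_n\,\partial_zw(L_t,Z_{t-}/s)\,\mathbf 1_{\{t\le\tau\}}.$$
The intensities are bounded, so this feedback rule defines a member of $\mathcal C_n$ trade by trade. Consider
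$$\Xi_t=\exp\big(-v\,w(L_t,Z_t/s)+\kappa_0v^2t\big).$$
A trade with margin $\delta$ changes $vw$ by $\varepsilon_n(\delta\,\partial_zw+O(1/s))$. Since $n/v^2=1/\varepsilon_n$, Itô's formula shows that the drift of $\Xi$ before $\tau$, divided by $v^2\Xi$, is
$$\kappa_0+\tfrac12\sigma(t,L_t)^2(\partial_\ell w)^2-\partial_zw\sum_\circ k^\circ\big(\rho_t,t,p_t,r^\circ(q_{t-})\big)+O(1/v+1/s).$$
We have $t\le t_n\to0$, $\varepsilon_n\to\varepsilon$, and $|r^a-r^b|\le1/(2Q_n)\to0$. By uniform continuity and (18), this expression is at most $-2\kappa_0+o(1)$. For large $n$, the stopped process is thus a nonnegative local supermartingale, and $\mathbb E\Xi_\tau\le e^{-vw(\ell_0,0)}$.

If $L_\tau\in\{\ell_-,\ell_+\}$, then $w(L_\tau,z)\le\max_y\theta_y(z-\xi)$. Otherwise $\tau=t_n$, and the same bound holds up to an additive constant. For large $n$ this constant is smaller than $\kappa_0vt_n$. Using $Z_\tau\le Z_T$, we obtain
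$$\mathbb E\exp\Big(-v\max_y\theta_y(Z_T/s-\xi)\Big)\le\exp\Big(-v\big(\min_y[D_y(\theta_y)-\theta_y\xi]-2\eta\big)\Big).\tag{19}$$
The only property of the finite limits $Q_n$ used in Steps 3 and 4 is $Q_n\to\infty$.

*Step 5: Conclusion.* Choose $\theta_y$ with $D_y(\theta_y)-\theta_y\xi\ge J_y-\eta$. On $\{\Pi\le x_n\}$, (17) gives $Z_T/s\le\xi+o(1)$. By (19) and Markov's inequality,
$$\mathbb P(\Pi\le x_n)\le e^{-v(J-3\eta+o(1))}.$$
Since $\eta$ and the subsequence were arbitrary, $\inf_{\mathcal C_n}\mathbb P(\Pi\le x_n)$ satisfies the bound in (i). This infimum is positive for large $n$ by Theorem 3.2. It remains to choose strategies within a factor two of it. ∎

*Proof of Corollary 3.4.* (i) Take $\varepsilon=1$. The claimed asymptotic value is $\sqrt n\min_yD_y(\rho)/\rho$. The lower bound follows from (17) and (19) with $\xi=0$ and $\theta_0=\theta_1=\rho$.

For the upper bound, let $y$ attain the minimum, and let $\xi>0$ be a supergradient of $D_y$ at $\rho$. Then $I(\xi)+\rho\xi\le D_y(\rho)$. Now apply Theorem 3.2(i) to the right side of
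$$\mathbb Ee^{-\rho\Pi}\ge e^{-\rho\xi\sqrt n}\,\mathbb P(\Pi\le\xi\sqrt n).$$

(ii) For $\eta\in(0,1)$, let $x_n^\pm=(1\pm\eta)n\mathsf d^2/(2\log(1/\alpha_n))$. Then $x_n^\pm=o(n)$ and $x_n^\pm/\sqrt n\to\infty$. By Theorems 3.2 and 3.3 and (7),
$$\inf_{\pi\in\mathcal A}\mathbb P(\Pi\le x_n^\pm)=\alpha_n^{(1+o(1))/(1\pm\eta)}.$$
For large $n$, the supremum of the quantiles therefore lies in $[x_n^-,x_n^+]$. ∎

## Appendix D. Proof of Theorem 3.5

**Lemma D.1.** *A penalty strategy satisfies, for all $t$ and all $r\in[0,1]$,*
$$\pi^b_t\le\hat\pi^b(0,t,p_t,r)\qquad\text{or}\qquad\pi^a_t\ge\hat\pi^a(0,t,p_t,r).\tag{20}$$

*Proof.* We first show that $V$ is concave in $q$, by a standard propagation argument, cf. Koole (2007). For a function $\Psi$ of $q$, put
$$\mathcal T^b\Psi(q)=n\bar\Lambda\Psi(q)+\mathbf 1_{\{q<Q_n\}}H^b\big(\Psi(q)-\Psi(q+1)\big),$$
and define $\mathcal T^a$ symmetrically. Each operator is a maximum of affine maps with nonnegative weights summing to $n\bar\Lambda$. It is therefore $n\bar\Lambda$-Lipschitz in the supremum norm.

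If $\Psi$ is concave, then $z_q=\Psi(q)-\Psi(q+1)$ is nondecreasing. With the convention $H^b(z_{Q_n})=0$,
$$\mathcal T^b\Psi(q)-\mathcal T^b\Psi(q+1)=\big[n\bar\Lambda z_q+H^b(z_q)\big]-H^b(z_{q+1}).$$
This is nondecreasing in $q$, because $H^b$ is nonnegative, nonincreasing and $n\bar\Lambda$-Lipschitz. So $\mathcal T^b$ preserves concavity, and so does $\mathcal T^a$.

Let $B=2n\bar\Lambda$. By (3), Itô's formula and localization,
$$V(t,p,q)=\mathbb E_{t,p}\Big[e^{-B(T-t)}\Phi(p_T,q)+\int_t^Te^{-B(t'-t)}\big(\mathcal T^bV+\mathcal T^aV-\gamma q^2\varsigma^2\big)(t',p_{t'},q)\,dt'\Big].$$
The right side defines a contraction on bounded measurable functions, with constant $1-e^{-BT}$, and it preserves concavity in $q$. Its fixed point $V$ is thus concave.

For $|q|<Q_n$, the quotes maximize $\Lambda^\circ(t,p,\pi)G^\circ(\tilde r^\circ,\pi)$, where
$$\tilde r^b=p+V(q+1)-V(q)\le p+V(q)-V(q-1)=\tilde r^a.$$
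Every $r$ satisfies $\tilde r^b\le r$ or $r\le\tilde r^a$. For real reference prices, both maximizers are unique and nondecreasing in the reference price (Feil and Nendel, 2026, Proposition 3.2). This gives (20). At $q=\pm Q_n$, it follows from the convention $\pi^b=0$ or $\pi^a=1$. ∎

*Proof of Theorem 3.5.* We repeat Appendix B with $\varepsilon=1$ and $\xi=x$, and improve (15) by a constant independent of $\eta$.

Consider the initial stretch on which $\Gamma$ moves from $\ell_0$ to $\ell_0+1$. Since $R\le2\bar\Lambda$, it lasts at least $\tau_*=(2\|\sigma\|_\infty\sqrt{\bar\Lambda})^{-1}$. On this stretch, $\rho\in[\theta^*/2,2\theta^*]$, and $r$ minimizes $k(\rho,0,f(\ell_j),\cdot)$ for some $\ell_j\in[\ell_0,\ell_0+1]$. By Lemma A.1 and compactness, all such minimizers lie in a compact set $\mathcal R\subset(0,1)$ that does not depend on $\eta$.

Consider the compact set of tuples $(\rho,t,p,r,\pi^b,\pi^a)$ that satisfy (20) and
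$$(\rho,t,p,r)\in[\theta^*/2,2\theta^*]\times[0,T]\times f([\ell_0-1,\ell_0+2])\times\mathcal R.$$
For each tuple, the margin on at least one side is at least $\delta_0>\delta_\rho$. Lemma A.2 gives
$$c-\sum_\circ\Lambda^\circ\chi(u^\circ)>0.$$
This expression is continuous on the set, because $g^\circ>0$ there and $u^\circ=g^\circ/\max(g^\circ,\lambda\delta)$. It thus has a positive minimum $\kappa_1$.

At regular times of the initial stretch, we may therefore replace $c$ by $c-\kappa_1$ in Step 2 of Appendix B.2. This subtracts $v\kappa_1\tau_*$ from (15). The other steps are unchanged, and letting $\eta\downarrow0$ proves the theorem with $\kappa=\kappa_1\tau_*$. ∎

## Appendix E. Proof of Proposition 3.6

Here $\varepsilon=0$, $\xi=1$ and $s=x_n$. Take $\theta=\mathsf d^2/2$, so that $\min_yD_y(\theta)-\theta=J$, and put
$$\Sigma(\ell,r)=\sqrt{2\theta k(0,0,f(\ell),r)}\,/\,\sigma(0,\ell).$$

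*Step 1: The hedge.* Since $r^*\circ f$ is continuous and nonconstant on each side of $\ell_0$, there is a smooth $\varphi$, compactly supported in $\mathbb R\setminus\{\ell_0\}$, with
$$\int_{-\infty}^{\ell_0}\varphi'\,(r^*\circ f)\,d\ell>0>\int_{\ell_0}^\infty\varphi'\,(r^*\circ f)\,d\ell.$$
Let $h_0=\min_r(\Sigma+\theta\varphi'r)$ and $h_1=\min_r(\Sigma-\theta\varphi'r)$. Multiply $\varphi$ by a small positive constant. By the envelope theorem and uniqueness of $r^*$, we can then assume that
$$\int_{-\infty}^{\ell_0}h_0>D_0(\theta),\qquad\int_{\ell_0}^\infty h_1>D_1(\theta),\qquad|\varphi|\le c_0/2,\qquad\theta|\varphi'|<\min_r\Sigma.$$
For all $r\in[0,1]$, the last inequality gives
$$0<h_0-\theta\varphi'r\le\Sigma(\cdot,r),\qquad 0<h_1+\theta\varphi'r\le\Sigma(\cdot,r).$$

Choose a large interval $[\ell_-,\ell_+]$ containing $\ell_0$ and the support of $\varphi$ in its interior. Approximate $h_0$ and $h_1$ smoothly from below by $d_0'$ and $-d_1'$. This gives functions with
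$$d_0(\ell_-)=d_1(\ell_+)=0,\qquad d_y(\ell_0)>D_y(\theta),\qquad|d_y'-\theta\varphi'r|<\Sigma(\cdot,r)\quad\text{for all }r\in[0,1].$$
Put $d=-\eta\log(e^{-d_0/\eta}+e^{-d_1/\eta})$. Its derivative is a convex combination of $d_0'$ and $d_1'$. By compactness, there is $\kappa_0>0$, independent of $\eta$, with
$$\tfrac12\sigma(0,\ell)^2(d'-\theta\varphi'r)^2\le\theta k(0,0,f(\ell),r)-3\kappa_0\quad\text{on }[\ell_-,\ell_+]\times[0,1].\tag{21}$$

*Step 2: The strategy.* Let $U_\eta(z)=-\eta\log(1+e^{-z/\eta})$, the valuation associated with the logarithmic rule of Hanson (2003). It satisfies $U_\eta(z)\le\min(0,z)$ and $U_\eta'\in(0,1)$. Define $\tau$ as in Appendix C. Until $\tau$, quote
$$\pi^\circ_t=\hat\pi^\circ(0,t,p_t,r_t),\qquad r_t=U_\eta'\big(q_{t-}/s-\varphi(L_t)\big),$$
subject to the inventory limit. After $\tau$, stop trading. Set
$$w_t=d(L_t)+\theta\big(X_t/s+U_\eta(q_t/s-\varphi(L_t))-1\big),\qquad\Xi_t=e^{-vw_t+\kappa_0v^2t}.$$
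A trade changes $vw_t$ by $\varepsilon_n(\theta G^\circ(r_t,\pi_t^\circ)+O(1/s))$. When $|q_{t-}|<Q_n$, the drift of $\Xi$ divided by $v^2\Xi$ is therefore
$$\kappa_0+\tfrac12\sigma(0,L_t)^2(d'-\theta\varphi'r_t)^2-\theta k(0,0,p_t,r_t)+o(1).$$

At $q_{t-}=Q_n$ we have $r_t\le e^{-c_0/(2\eta)}$, so withdrawing the bid adds at most $\theta\bar\Lambda e^{-c_0/(2\eta)}$. The same bound holds for the ask at $-Q_n$. Fix $\eta$ so small that this quantity is below $\kappa_0$ and
$$w_0\ge\min_yd_y(\ell_0)-\theta-(1+\theta)\eta\log2>J.$$
By (21), the stopped process $\Xi$ is a supermartingale for large $n$.

*Step 3: Conclusion.* On $\{\Pi\le x_n\}$ we have $X_\tau+\min(0,q_\tau)\le s$, and hence $w_\tau\le d(L_\tau)+\theta|\varphi(L_\tau)|$. The right side is nonpositive at $\ell_\pm$ and bounded on $[\ell_-,\ell_+]$. Since $vt_n\to\infty$, we get $\Xi_\tau\ge1$ on this event for large $n$. Thus $\mathbb P(\Pi\le x_n)\le e^{-vw_0}$, and $w_0>J$ proves the claim. ∎

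## References

J. Abernethy, Y. Chen, and J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation*, 1(2), Article 12, 2013.

S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. *Quantitative Finance*, 8(3):217–224, 2008.

R. Carmona and B. Simon. Pointwise bounds on eigenfunctions and wave packets in $N$-body quantum systems V: Lower bounds and path integrals. *Communications in Mathematical Physics*, 80:59–98, 1981.

Y. Chen, B. He, Z. Xie, Z. Liu, F. Zhang, X. Peng, Y. Wang, L. Qian, and X. Liu. Prediction-market seed capital recovery from noise-dominant flow. Preprint, arXiv:2609.14038, 2026.

Y. Chen and D. M. Pennock. A utility framework for bounded-loss market makers. In *Proceedings of the 23rd Conference on Uncertainty in Artificial Intelligence*, pages 49–56, 2007.

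N. Della Penna and M. D. Reid. Bandit market makers. Preprint, arXiv:1112.0076, 2011.

D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scandinavian Actuarial Journal*, pages 39–79, 1990.

P. Dupuis and H. Wang. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Mathematics of Operations Research*, 32(3):723–757, 2007.

D. Feil and M. Nendel. Optimal market making in prediction markets. Preprint, arXiv:2607.17991, 2026.

F. M. V. Feys. Avellaneda–Stoikov and Cartea–Jaimungal as one framework: A forced uniqueness theorem for inventory market making. Preprint, arXiv:2606.01477, 2026.

O. Guéant. Optimal market making. *Applied Mathematical Finance*, 24(2):112–154, 2017.

R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5(1):107–119, 2003.

H. Hata, H. Nagai, and S.-J. Sheu. Asymptotics of the probability minimizing a "down-side" risk. *Annals of Applied Probability*, 20(1):52–89, 2010.

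G. Koole. Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems*, 1(1):1–76, 2007.

H. Nagai. Downside risk minimization via a large deviations approach. *Annals of Applied Probability*, 22(2):608–669, 2012.

A. Othman and T. Sandholm. Profit-charging market makers with bounded loss, vanishing bid/ask spreads, and unlimited market depth. In *Proceedings of the 13th ACM Conference on Electronic Commerce*, pages 790–807, 2012.

H. Pham. A large deviations approach to optimal long term investment. *Finance and Stochastics*, 7(2):169–195, 2003.
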